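\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Pt}{P_{\Lambda}^{t}}

\title{The Limit of the Dirichlet Process Posterior\\ in Statistical Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-parametric calibration infers a distribution of input parameters from outputs observed over many trials. Its standard solution updates a prior by disintegration. We ask when that solution is the large-sample limit of a Bayesian posterior. We place a Dirichlet process prior on the unknown distribution and determine the almost sure limit of the posterior for exactly observed outputs. The limit first minimizes a number of clusters and then a relative entropy. For finitely many analytic experiments that are pairwise of full rank, the limit always fits the data if and only if the experiments are equally frequent and jointly of full rank. In that case it is the information projection used in calibration. In random coefficient regression, although the input distribution is identified, the posterior is inconsistent at every bounded positive density except the prior guess.
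\end{abstract}

\noindent\textbf{Key words.} Bayesian calibration, Dirichlet process, information projection, posterior consistency, random coefficient models, stochastic inverse problems

\smallskip
\noindent\textbf{MSC codes.} 62G20, 62F15, 60F10, 62P30

\section{Introduction}\label{sec:intro}

The parameters of a physical system often change from one trial of an experiment to the next and cannot be measured directly. A computer model $Q$ maps them to an output that can be measured. Calibration then means inferring the trial-generating distribution (TGD) of the parameters from a sample of outputs. This is the Statistical Calibration Problem (SCP), also called data-consistent inversion \cite{BJW,Shi}. Its standard solution keeps the conditional distributions of a prior $P_p$ on the contours of $Q$ and reweights the contours to match the data. With several experiments, or with a prescribed marginal, one can use the information projection of $P_p$ onto the distributions that meet all the constraints \cite{Jiang,BK}.

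Prasadan, Estep and Bingham \cite{PEB} study the continuity of the SCP solution. They close by asking how the SCP and its constrained version relate to classical and empirical Bayesian inference. The relation is not obvious, because the unknown is a distribution and the SCP never places a prior on it. The canonical way to do so is the Dirichlet process centered at $P_p$ \cite{Fer}. We therefore ask what its posterior converges to, and whether the limit is the calibration solution.

A simple example shows that the answer depends on the design. Let the parameter lie in the unit square, and let $P_p$ be uniform. Each trial reveals one of the two coordinates, whose true distributions are $\nu_1$ and $\nu_2$. If the coordinates are revealed equally often, the posterior concentrates at $\nu_1\otimes\nu_2$, which is the information projection. If the first is revealed in nine trials out of ten, the posterior concentrates at
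\[
\nu_1\otimes(0.2\,\nu_2+0.8\,\mathrm{Unif}).
\]
It never learns $\nu_2$, despite infinitely many exact draws from it.

The reason is that the Dirichlet process explains the data by clusters of trials that share a parameter value. Exact outputs allow only a bounded number of trials in a cluster. With $N$ observations, each extra cluster costs a factor of order $1/N$. The posterior therefore packs the observations into as few clusters as it can, and entropy decides among the packings. We prove that this description is exact in the limit.

The usual consistency theory does not apply here. Every draw from the prior gives a data distribution singular to the true one, so Schwartz's theorem is unavailable, and Doob's theorem concerns only discrete TGDs \cite{GV}. Inconsistency of Dirichlet-based procedures is known in location problems \cite{DF}, for some priors on the concentration parameter \cite{Lin}, and, closest to our setting, in examples with censored data \cite{Pru,GRS}. We know of no earlier general description of the limit under exact indirect observation. Our random partition is related to the discrete Schr\"odinger bridge \cite{PW,HLP}, a random perfect matching of two samples. Harchaoui, Liu and Pal \cite{HLP} prove its convergence for a positive kernel by comparison with a sample in which a matching is planted. We borrow that comparison. We must, however, treat clusters of several sizes, weights that vanish on large sets, and a number of clusters chosen by the posterior.

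Our contributions are as follows. First, we find the almost sure posterior limit for a general observation kernel with bounded cluster size (Theorem~\ref{thm:limit}). No continuity is assumed, and for analytic models the hypotheses hold at every TGD of finite relative entropy. Second, we show that balanced designs give the SCP solution and its constrained and multi-experiment versions (Theorem~\ref{thm:balanced}). Third, we show that among analytic experiments that are pairwise of full rank, no other finite design fits the data for all TGDs (Theorem~\ref{thm:finite}). Finally, we identify the limit for continuous designs and prove that it is wrong outside degenerate cases (Theorem~\ref{thm:continuous} and Corollary~\ref{cor:regression}).

\section{Review of the SCP and the Dirichlet Process}\label{sec:review}

We write $\phi P$ for the pushforward of a measure $P$ by a map or kernel $\phi$, and $P(\varphi)=\int\varphi\,dP$. The total mass of $P$ is $|P|$, and its $s$-fold product is $P^s$. Relative entropy is $D(P\|P')=\int\log(dP/dP')\,dP$, with value $\infty$ unless $P\ll P'$. The indicator of $A$ is $\chi_A$.

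Let $\Lambda$ be a Polish parameter space with a non-atomic prior $P_p$. For one model $Q$ with data distribution $P_{\cD}=Q\Pt$, the SCP solution is
\begin{equation}\label{eq:scp}
\hat P_\Lambda=\int P_p(\,\cdot\,|q)\,dP_{\cD}(q).
\end{equation}
For models $Q_1,\dots,Q_J$ with data distributions $\nu_j=Q_j\Pt$, the information projection is
\begin{equation}\label{eq:iproj}
\operatorname*{argmin}\{D(G\|P_p):Q_jG=\nu_j,\ 1\le j\le J\}.
\end{equation}
It exists and is unique if $D(\Pt\|P_p)<\infty$ \cite{Cs75}, and it equals \eqref{eq:scp} when $J=1$.

To treat all designs together, let $K$ be a Markov kernel from $\Lambda$ to a standard Borel space $\cY$. In calibration, each trial draws an experimental setting $x$ from a design distribution $\xi$, independently of $\lambda$, and records $y=(x,Q(\lambda,x))$. Then $K_\lambda$ is the law of $y$ given $\lambda$. For a finite design we write $Q_j=Q(\cdot,j)$ and $\xi_j=\xi(\{j\})>0$.

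Fix $\alpha>0$. The Bayesian model is
\[
G\sim\DP(\alpha P_p),\qquad \lambda_i\,|\,G\overset{\text{iid}}{\sim}G,\qquad y_i\,|\,\lambda_i\sim K_{\lambda_i}.
\]
Let $\Pi_N$ be the posterior given $y_1,\dots,y_N$, and put $\mu=KP_p$. The actual observations are i.i.d.\ from a distribution $\nu\ll\mu$, usually $\nu=K\Pt$. ``Almost surely'' always refers to these observations. The prior predictive distribution dominates $\mu^N$, so the choice of a version of $\Pi_N$ does not matter.

The joint law of one parameter and $s$ trials that share it is
\[
M_s(d\lambda,dy)=P_p(d\lambda)\,K_\lambda^{s}(dy)=P_p(d\lambda|y)\,m_s(dy),\qquad y\in\cY^s .
\]
Let $r_s$ be the density of the absolutely continuous part of $m_s$ with respect to $\mu^s$. We take $r_s$ and $P_p(\,\cdot\,|y)$ symmetric in $y$, with $r_1\equiv1$. Informally, $s$ observations can share a parameter when $r_s$ is positive at them.

\begin{assumption}\label{as:size}
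There are $d\ge1$ and $\varepsilon>0$ such that $r_s\equiv0$ for $s>d$ and $r_s\in L^{1+\varepsilon}(\mu^s)$ for $s\le d$.
\end{assumption}

A \emph{cluster} is a point of $E=\bigsqcup_{s=1}^d\Lambda\times\cY^s$, and $s$ is its size. Define a finite reference measure $R$ on $E$ by
\begin{equation}\label{eq:R}
R(d\lambda,dy)=\frac1s\,P_p(d\lambda|y)\,r_s(y)\,\mu^s(dy)\qquad\text{on }\Lambda\times\cY^s .
\end{equation}
A finite measure $\gamma$ on $E$ induces measures $O\gamma$ on $\cY$ and $L\gamma$ on $\Lambda$, and has an entropy $H(\gamma)$:
\[
O\gamma(B)=\int\sum_{i=1}^s\chi_B(y_i)\,d\gamma,\qquad
L\gamma(A)=\int s\,\chi_A(\lambda)\,d\gamma,\qquad
H(\gamma)=\int\log\frac{d\gamma}{dR}\,d\gamma .
\]
We set $H(\gamma)=\infty$ unless $\gamma\ll R$.

Call $\gamma$ a \emph{packing} of $\nu$ if $\gamma\ll R$ and $O\gamma=\nu$. Then $L\gamma$ is a probability measure, and $|\gamma|\in[1/d,1]$ is the number of clusters per observation. Let $\kappa$ be the infimum of $|\gamma|$ over all packings. A packing is \emph{minimal} if $|\gamma|=\kappa$.

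\begin{assumption}\label{as:entropy}
Some minimal packing of $\nu$ has $H(\gamma)<\infty$.
\end{assumption}

These are the only assumptions of the limit theorem. Both follow from the next one when the TGD has finite relative entropy. We say that a map is \emph{of full rank} if its derivative in $\lambda$ is surjective at some point.

\begin{assumption}\label{as:analytic}
The set $\Lambda\subset\RR^n$ is compact, is the closure of its interior, and has null boundary. It lies in a connected open set $U$. The density of $P_p$ is bounded above and away from zero on $\Lambda$. One of the following holds.
\begin{itemize}
\item[(F)] The design is finite, and each $Q_j\colon U\to\RR^{m_j}$ is real analytic and of full rank.
\item[(C)] The design $\xi$ has a bounded density with compact support in a connected open set $U'\subset\RR^{l}$, and $Q\colon U\times U'\to\RR^m$ is real analytic and of full rank.
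\end{itemize}
\end{assumption}

\begin{lemma}\label{lem:analytic}
Assumption~\ref{as:analytic} implies Assumption~\ref{as:size} with $d\le n$. It implies Assumption~\ref{as:entropy} for $\nu=K\Pt$ whenever $D(\Pt\|P_p)<\infty$.
\end{lemma}

\section{The Posterior Limit}\label{sec:limit}

We first define the limit. All proofs are in the appendices.

\begin{lemma}\label{lem:min}
Under Assumptions~\ref{as:size} and \ref{as:entropy}, a unique minimal packing $\gamma^*$ minimizes $H$ among minimal packings. It is invariant under reordering the observations in a cluster. Every minimal packing with finite $H$ is absolutely continuous with respect to $\gamma^*$.
\end{lemma}

\begin{theorem}[Posterior Limit]\label{thm:limit}
Suppose Assumptions~\ref{as:size} and \ref{as:entropy} hold, and set $G_\infty=L\gamma^*$. For every bounded measurable $\varphi$ on $\Lambda$ and every $\eta>0$,
\[
\Pi_N\bigl(|G(\varphi)-G_\infty(\varphi)|>\eta\bigr)\to0\qquad\text{almost surely.}
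\]
In particular, almost surely, every weak neighborhood of $G_\infty$ has posterior probability tending to one.
\end{theorem}

The limit does not depend on $\alpha$. It is a single distribution even when the data do not identify the TGD.

Taking $\varphi(\lambda)=K_\lambda(B)$ shows that the posterior for the data distribution $KG$ concentrates at $KG_\infty$. We call the posterior \emph{data consistent} if $KG_\infty=\nu$. This is weaker than consistency for the TGD, but it can fail. The packing constraint gives $O\gamma^*=\nu$, which involves each parameter only through the observations in its own cluster. In $KG_\infty$, that parameter predicts the outcomes of all experiments.

\section{Data Consistency}\label{sec:consistency}

We begin with the designs for which Bayesian inference recovers the calibration solution.

\begin{theorem}[Balanced Designs]\label{thm:balanced}
Let $Q_1,\dots,Q_J$ be measurable, and let $\xi_j=1/J$ for all $j$. Suppose each $Q_jP_p$ is non-atomic and $(Q_1,\dots,Q_J)P_p$ has an $L^{1+\varepsilon}$ density with respect to $\bigotimes_jQ_jP_p$ for some $\varepsilon>0$. If $D(\Pt\|P_p)<\infty$, then Theorem~\ref{thm:limit} applies and $G_\infty$ is the information projection \eqref{eq:iproj}.
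\end{theorem}

For $J=1$ the limit is the SCP solution \eqref{eq:scp}. That case also follows directly from the conjugacy of the Dirichlet process. For $J\ge2$ the limit is the target of iterative data-consistent inversion \cite{Jiang}. The theorem also covers the marginal constraint proposed in \cite{PEB}. Write $\lambda=(\theta,u)$, take $Q_1=Q$ and $Q_2=u$, and supply draws from the prescribed law of $u$ as often as field observations. Under the stated density condition, the posterior converges to the relative entropy solution of the constrained SCP.

The next result is a converse. Its pairwise rank condition excludes overlapping experiments, such as one experiment listed twice.

\begin{theorem}[Finite Designs]\label{thm:finite}
Suppose Assumption~\ref{as:analytic}(F) holds and $(Q_i,Q_j)$ is of full rank for all $i\ne j$. The following are equivalent.
\begin{itemize}
\item[(i)] $\xi_1=\dots=\xi_J$, and $(Q_1,\dots,Q_J)$ is of full rank.
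\item[(ii)] For every TGD with $D(\Pt\|P_p)<\infty$, the limit $G_\infty$ is the information projection \eqref{eq:iproj}.
\item[(iii)] The posterior is data consistent for every TGD whose density is bounded above and away from zero.
\end{itemize}
\end{theorem}

In particular, (iii) fails as soon as the experiments have more output coordinates in total than there are parameters.

We turn to continuous designs. Under Assumption~\ref{as:analytic}(C), we take $d$ to be the largest $s$ for which $(Q(\cdot,x_1),\dots,Q(\cdot,x_s))$ is of full rank for some $x_1,\dots,x_s$. Write $G\otimes K$ for the measure $G(d\lambda)K_\lambda(dy)$, and define the misfit
\[
\ell(G)=\inf\{D(\Gamma\|G\otimes K):\Gamma\text{ has marginals }G\text{ and }\nu\}.
\]
Since $\ell(G)\ge D(\nu\|KG)$, the misfit vanishes exactly when $KG=\nu$.

\begin{theorem}[Continuous Designs]\label{thm:continuous}
Suppose Assumption~\ref{as:analytic}(C) holds and $D(\Pt\|P_p)<\infty$.
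\begin{itemize}
\item[(i)] $G_\infty$ is the unique minimizer of $D(G\|P_p)+d\,\ell(G)$.
\item[(ii)] Suppose $d\ge2$ and the posterior is data consistent. Then $g=dG_\infty/dP_p$ takes only countably many values outside a null set. Moreover, $g(\lambda)=\phi(y)$ holds $G_\infty\otimes K$-a.e.\ for some measurable $\phi$.
\item[(iii)] Suppose $d\ge2$, the interior of $\Lambda$ is connected, and $d\Pt/dP_p$ is Lipschitz. Then $G_\infty=\Pt$ if and only if $\Pt=P_p$.
\end{itemize}
\end{theorem}

Part (i) says that an infinite sample has only the finite weight $d\le n$ against the prior. For linear models, the Lipschitz condition in (iii) can be replaced by positivity of the density.

\begin{corollary}[Random Coefficient Regression]\label{cor:regression}
Under Assumption~\ref{as:analytic}(C), let $\Lambda$ be convex, $n\ge2$, and
\[
Q(\lambda,x)=\lambda_1+\lambda_2x_1+\dots+\lambda_nx_{n-1},\qquad x\in\RR^{n-1}.
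\]
Suppose $D(\Pt\|P_p)<\infty$ and $P_p\ll\Pt$. Then $\nu$ determines $\Pt$, but the posterior is data consistent if and only if $\Pt=P_p$.
\end{corollary}

Identification in this model is classical, and consistent estimators exist; see, e.g., \cite{BH}.

\section{Examples}\label{sec:examples}

\subsection{Two Coordinates}

We verify the example of Section~\ref{sec:intro}. Let $\Lambda=[0,1]^2$, let $P_p$ be uniform, and let $Q_j(\lambda)=\lambda_j$. Suppose $\xi_1\ge\xi_2$ and $D(\Pt\|P_p)<\infty$.

A cluster holds at most one observation from each experiment. A minimal packing therefore consists of pairs, with mass $\xi_2$, and singletons from the first experiment, with mass $\xi_1-\xi_2$. Let $P_2$ and $P_1$ be their respective parameter distributions. The constraints are
\[
(\xi_1-\xi_2)Q_1P_1+\xi_2Q_1P_2=\xi_1\nu_1,\qquad Q_2P_2=\nu_2 .
\]
For a symmetric packing, $H$ equals $(\xi_1-\xi_2)D(P_1\|P_p)+\xi_2D(P_2\|P_p)$ up to a constant. By superadditivity and convexity of relative entropy, this is at least $\sum_j\xi_jD(\nu_j\|\mathrm{Unif})$. Equality holds for $P_1=\nu_1\otimes\mathrm{Unif}$ and $P_2=\nu_1\otimes\nu_2$. Hence
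\[
G_\infty=\nu_1\otimes\bigl(2\xi_2\,\nu_2+(\xi_1-\xi_2)\,\mathrm{Unif}\bigr).
\]
Running the first experiment more often moves the inference about the second coordinate toward the prior.

\subsection{Concrete Strength}

In \cite{PEB}, concrete strength is modeled as $ax^b$, where $x$ is the water to binder ratio. The parameters lie in $[4,14]\times[-3,-0.1]$ and have a truncated Gaussian prior. The authors fix $x$, and suggest that doing so harms extrapolation.

For fixed $x$, Theorem~\ref{thm:balanced} shows that the SCP solution is the posterior limit. Now let $x$ have a bounded density on a compact interval of positive numbers. Taking logarithms gives the model of Corollary~\ref{cor:regression}, with parameters $(\log a,b)$ and covariate $\log x$. The TGD becomes identified. Yet for every bounded positive TGD density other than the prior, the posterior fails even to reproduce the joint law of ratio and strength.

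\section{Discussion}\label{sec:discussion}

The SCP solution and the information projection are limits of an ordinary Bayesian posterior, with a fixed prior and no tuning. This holds for balanced designs of full joint rank. For the other designs treated here, the Dirichlet process posterior can fail to fit the data, whereas the information projection fits them by construction.

Even in the favorable case, the posterior collapses to one point of the identified set. Its credible sets therefore do not express the uncertainty along the contours of $Q$.

We have not treated data with atoms, or kernels that allow clusters of unbounded size. The latter include censoring, measurement noise and function-valued parameters. It would be useful to know how much noise, as a function of $N$, restores data consistency. Rates of convergence in Theorem~\ref{thm:balanced} are also open.

\appendix

\section{Proofs for section \ref{sec:limit}}

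Assumptions~\ref{as:size} and \ref{as:entropy} hold throughout this appendix. We use McDiarmid's inequality \cite{McD} in the following form. If a function $F$ of $N$ independent variables changes by at most $c$ when one variable changes, then
\[
\Pr(|F-\EE F|>t)\le2e^{-2t^2/(Nc^2)}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:min}]
Identify measures with their densities in $L^1(R)$. Each set $\{H\le c\}$ is convex, norm closed and uniformly integrable, hence weakly compact. The minimal packings form a weakly closed convex set, so a minimizer exists. It is unique by strict convexity, and therefore shares the symmetry of $R$.

Suppose a minimal packing $\gamma$ with finite $H$ charges a $\gamma^*$-null set. Then $t\mapsto H((1-t)\gamma^*+t\gamma)$ has right derivative $-\infty$ at $0$, which contradicts optimality.
\end{proof}

We next describe the posterior. An \emph{arrangement} $\cC$ is a partition of $\{1,\dots,N\}$ together with an ordering inside each block. For an ordered block $C$, write $y_C$ for the corresponding tuple. Put
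\[
w_{\cC}(y)=\prod_{C\in\cC}\frac{\alpha\,r_{|C|}(y_C)}{|C|},\qquad Z_N(y)=\sum_{\cC}w_{\cC}(y)\ge\alpha^N .
\]

\begin{lemma}\label{lem:posterior}
For $\mu^N$-a.e.\ $y$, a draw from $\Pi_N$ is obtained as follows. Choose $\cC$ with probability $w_{\cC}/Z_N$. Draw independent $\lambda_C\sim P_p(\,\cdot\,|y_C)$, and set $\hat\gamma=N^{-1}\sum_{C}\delta_{(\lambda_C,y_C)}$. Then draw $G\sim\DP(\alpha P_p+N\,L\hat\gamma)$.
\end{lemma}

\begin{proof}
We use the standard description of a Dirichlet process sample \cite{Ant,Lo}. The partition of $\lambda_1,\dots,\lambda_N$ by ties has probability proportional to $\prod_C\alpha(|C|-1)!$. The values on the blocks are i.i.d.\ $P_p$, and given these, $G\sim\DP(\alpha P_p+\sum_i\delta_{\lambda_i})$.

Order each block uniformly at random. The joint law of the arrangement, its parameters and the data is then proportional to $\prod_C(\alpha/|C|)\,M_{|C|}(d\lambda_C,dy_C)$. The singular part of each $m_s$ is carried by a $\mu^s$-null set. Remove the $\mu^N$-null set of $y$ for which some subtuple lies in one of these sets. On the remainder, the joint law is proportional to
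\[
w_{\cC}(y)\,\mu^N(dy)\prod_CP_p(d\lambda_C|y_C),
\]
and the claim follows by conditioning on $y$.
\end{proof}

We use $\Pi_N$ also for the law of $\hat\gamma$. Write $f=d\nu/d\mu$ and $H^*=H(\gamma^*)$, and set
\[
V_N=N!\,(\alpha e/N)^{\kappa N}e^{-NH^*}.
\]
The main step is to prove that $Z_N\ge V_Ne^{-o(N)}\prod_if(y_i)$. We prepare for it with two lemmas.

Let $a_s$ be the mass of $\gamma^*$ on clusters of size $s$. For $a_s>0$, let $P_s$ be the normalized $\cY^s$-marginal of this part. Let $\nu_s$ be the common one-dimensional marginal of $P_s$. Sums over $s$ below omit the indices with $a_s=0$. We have
\[
\sum_sa_s=\kappa,\qquad\sum_ssa_s\nu_s=\nu .
\]

\begin{lemma}\label{lem:integrability}
The entropies $D(\nu\|\mu)$ and $D(P_s\|\nu^s)$ are finite, $\log r_s\in L^1(P_s)$, and
\begin{equation}\label{eq:entropy}
\sum_sa_s\bigl[\log(sa_s)+D(P_s\|\nu^s)-P_s(\log r_s)\bigr]\le H^*-D(\nu\|\mu).
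\end{equation}
\end{lemma}

\begin{proof}
Let $p_s=dP_s/d\mu^s$. Integrating out $\lambda$ by Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_sa_s\int\log\frac{sa_sp_s}{r_s}\,dP_s\le H^* .
\end{equation}
The negative parts are integrable because $r_s\mu^s$ is finite. Hence $\log(p_s/r_s)\in L^1(P_s)$.

Apply $ab\le a\log a+e^b$ with $a=p_s/r_s$ and $b=\varepsilon\log^+r_s$, and integrate against $r_s\mu^s$. Assumption~\ref{as:size} gives $\log^+r_s\in L^1(P_s)$. Thus $\log^+p_s\in L^1(P_s)$, so $D(P_s\|\mu^s)<\infty$. Both $\log p_s$ and $\log r_s$ are therefore $P_s$-integrable.

It follows that each $D(\nu_s\|\mu)$ is finite, and by convexity so is $D(\nu\|\mu)$. Since $\nu_s\le\nu/(sa_s)$, we have $\log f\in L^1(\nu_s)$ and
\[
D(P_s\|\nu^s)=P_s(\log p_s)-s\,\nu_s(\log f).
\]
Substituting this in \eqref{eq:jensen} gives \eqref{eq:entropy}.
\end{proof}

Changing one observation will change the logarithm of our partition function by $O(\log N)$. We therefore need to turn independent observations into clusters by altering only $o(N/\log N)$ of them. Finite entropy gives exactly this rate. The first estimate in the proof is the soft covering argument of information theory \cite{HV,Cuff}. Related comparisons of shuffled and independent samples appear in \cite{HNW}.

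\begin{lemma}\label{lem:decouple}
Let $P$ be a law on $\cY^s$ with all marginals equal to $\nu_0$ and with $D(P\|\nu_0^s)<\infty$. There is a sequence $\delta_k=o(k/\log k)$ with the following property. If $F$ is a bounded symmetric function on $\cY^{sk}$ that changes by at most $c$ when one coordinate changes, then
\[
|P^k(F)-\nu_0^{sk}(F)|\le c\,\delta_k .
\]
\end{lemma}

\begin{proof}
First consider a pair $(X,Y)$ with $Y\sim\nu_0$ and finite mutual information. Let $v$ be its density with respect to the product of its marginals. For i.i.d.\ copies $X_1,\dots,X_j$ of $X$, put
\[
t_j=\EE\int\Bigl|\frac1j\sum_{i=1}^jv(X_i,y)-1\Bigr|\,d\nu_0(y).
\]
Split $v$ according to whether $v\le\sqrt j$. Bound the centered first part by its standard deviation, and the centered second part by twice its mean. This gives
\[
t_j\le j^{-1/4}+2\Pr\bigl(v(X,Y)>\sqrt j\bigr)=o(1/\log j),
\]
because $\EE\log^+v(X,Y)<\infty$.

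Now generate $k$ i.i.d.\ pairs sequentially. Draw $X_1,\dots,X_k$ first. At each step choose an unused index $i$ uniformly, and draw $Y_i$ from $v(X_i,\cdot)\nu_0$. Given the past, the new value has density equal to the average of $v(X_i,\cdot)$ over the unused indices. Conditionally on the past, couple it maximally with a draw $Y'$ from $\nu_0$.

The draws $Y'$ are then i.i.d.\ and independent of $X_1,\dots,X_k$. The order of the indices is also independent of the $X_i$, so the unused $X_i$ at any step form an i.i.d.\ sample. The expected number of mismatches is therefore at most $\sum_{j\le k}t_j=o(k/\log k)$. For a function symmetric in the $Y_i$, with differences bounded by $c$, replacing the $Y_i$ by independent draws changes the expectation by at most $c\sum_{j\le k}t_j$.

Apply this for $i=s,s-1,\dots,2$, taking $Y$ to be the $i$th coordinate under $P$ and $X$ the preceding coordinates. At each stage, condition on the coordinates already replaced. The mutual informations involved are finite, since they sum to $D(P\|\nu_0^s)$.
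\end{proof}

\begin{lemma}\label{lem:lower}
Almost surely, $Z_N\ge V_N\,e^{-o(N)}\prod_{i=1}^Nf(y_i)$.
\end{lemma}

\begin{proof}
Let $k_s=\lfloor Na_s\rfloor$ and $N'=\sum_ssk_s$, so that $N-d^2\le N'\le N$. Define $\tilde w_{\cC}$ and $\tilde Z$ on $\cY^{N'}$ by replacing each $r_s$ with $\min(r_s,N)$. The function $F=\log\tilde Z$ is bounded and symmetric. Adding singletons shows that $\log Z_N\ge F(y_1,\dots,y_{N'})-O(1)$.

\emph{Step 1: concentration.} Let $\tilde Z_{-C}$ be the same sum with the observations in $C$ omitted. Then
\[
\alpha\tilde Z_{-\{i\}}\le\tilde Z\le O(N^d)\,\tilde Z_{-\{i\}} .
\]
The first inequality comes from making $i$ a singleton. For the second, sum over the $O(N^{d-1})$ ordered blocks $C$ of size at most $d$ that contain $i$. Each has weight $O(N)$, and $\alpha^{|C|-1}\tilde Z_{-C}\le\tilde Z_{-\{i\}}$.

Thus changing one coordinate changes $F$ by $O(\log N)$. By McDiarmid's inequality and the Borel--Cantelli lemma,
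\[
F(y_1,\dots,y_{N'})=\nu^{N'}(F)+o(N)\qquad\text{almost surely.}
\]

\emph{Step 2: passage to a clustered sample.} Sample from $\nu$ by choosing a label $s$ with probability $sa_s$ and then sampling from $\nu_s$. Among $N'$ draws, the count of label $s$ differs from $sk_s$ by $O(\sqrt N)$ in expectation. Hence
\[
\nu^{N'}(F)=\Bigl(\bigotimes_s\nu_s^{sk_s}\Bigr)(F)+O(\sqrt N\log N)=\Bigl(\bigotimes_sP_s^{k_s}\Bigr)(F)+o(N).
\]
The second equality is Lemma~\ref{lem:decouple}, applied to one $s$ at a time. It applies because $D(P_s\|\nu_s^s)\le D(P_s\|\nu^s)<\infty$.

\emph{Step 3: an entropy bound.} There are $W=N'!/\prod_sk_s!$ arrangements with $k_s$ blocks of size $s$ for every $s$. For each of them, let $u_{\cC}$ be the density with respect to $\nu^{N'}$ of the law under which the blocks are independent with laws $P_{|C|}$. Let $\bar u=W^{-1}\sum_{\cC}u_{\cC}$. By symmetry, $(\bigotimes_sP_s^{k_s})(F)=\int F\bar u\,d\nu^{N'}$. Where $\bar u>0$, Jensen's inequality gives
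\[
F\ge\sum_{\cC}\frac{u_{\cC}}{W\bar u}\log\frac{W\bar u\,\tilde w_{\cC}}{u_{\cC}} .
\]
Integrate against $\bar u\,\nu^{N'}$ and use $\int\bar u\log\bar u\,d\nu^{N'}\ge0$. We obtain
\[
\int F\bar u\,d\nu^{N'}\ge\log W+\sum_sk_s\Bigl[\log\frac\alpha s+P_s\bigl(\log\min(r_s,N)\bigr)-D(P_s\|\nu^s)\Bigr].
\]
By dominated convergence, $P_s(\log\min(r_s,N))\to P_s(\log r_s)$. Stirling's formula gives
\[
\log W=\log N!-\sum_sNa_s\log(Na_s/e)+O(\log N).
\]
By \eqref{eq:entropy}, the lower bound is therefore at least $\log V_N+ND(\nu\|\mu)-o(N)$. Finally, $\sum_i\log f(y_i)=ND(\nu\|\mu)+o(N)$ almost surely.
\end{proof}

We also need to know that a finite sample cannot be packed much better than $\nu$.

\begin{lemma}\label{lem:blocks}
Almost surely, for all large $N$, every arrangement of positive weight has at least $\kappa N-N^{2/3}$ blocks.
\end{lemma}

\begin{proof}
Let $b(y)$ be the least number of blocks in an arrangement of positive weight. Choose the first such arrangement in a fixed enumeration, and draw $\lambda_C\sim P_p(\,\cdot\,|y_C)$ for its blocks. Let $\gamma$ be the expectation of $N^{-1}\sum_C\delta_{(\lambda_C,y_C)}$ when $y\sim\nu^N$.

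Then $O\gamma=\nu$. Also $\gamma\ll R$, because every subtuple has law $\nu^s\ll\mu^s$ and the chosen blocks have $r_s(y_C)>0$. So $\gamma$ is a packing, and $\EE b=N|\gamma|\ge\kappa N$.

Changing one observation changes $b$ by at most $d$, since its block can be broken into singletons. McDiarmid's inequality and the Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $B_1,B_2,\dots$ be a countable algebra generating the $\sigma$-algebra of $\cY$. Let $\cA_l$ be the set of finite measures $\gamma$ on $E$ such that
\[
|\gamma|\le\kappa+\frac1l,\qquad\max_{i\le l}|O\gamma(B_i)-\nu(B_i)|\le\frac1l,\qquad L\gamma(\varphi)\ge G_\infty(\varphi)+\frac\eta2 .
\]
The sets $\cA_l\cap\{H\le H^*+1/l\}$ are nested and weakly compact in $L^1(R)$. A common point would be a minimal packing, different from $\gamma^*$, with $H\le H^*$. By Lemma~\ref{lem:min} there is none. We can thus fix $l$ such that
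\begin{equation}\label{eq:gap}
H\ge H^*+1/l\qquad\text{on }\cA_l .
\end{equation}

Consider arrangements with $k$ blocks, and number the blocks in each of the $k!$ possible ways. For each sequence of block sizes summing to $N$, there are $N!$ numbered arrangements. By Lemma~\ref{lem:posterior} and \eqref{eq:R}, for any measurable set $\cA$ of measures,
\begin{equation}\label{eq:annealed}
\int Z_N\,\Pi_N(\hat\gamma\in\cA,\ N|\hat\gamma|=k)\,d\mu^N\le\frac{N!\,\alpha^k}{k!}\,R^k\Bigl\{(e_1,\dots,e_k):\frac1N\sum_{i=1}^k\delta_{e_i}\in\cA\Bigr\}.
\end{equation}
We use this in two ways.

First, let $\cA$ be the set of all measures. Since $|R|\le d$, the sum of the right side over $(\kappa+1/l)N<k\le N$ is at most $V_NN^{-N/l}e^{O(N)}$.

Second, let $\cA=\cA_l$, and let $S\subset E^k$ be the set on the right of \eqref{eq:annealed}. We use Csisz\'ar's argument for convex sets \cite{Cs84}. If $R^k(S)>0$, let $\Theta$ be $R^k$ restricted to $S$ and normalized. It is exchangeable; let $\theta$ be its one-dimensional marginal. Since $\cA_l$ is defined by linear inequalities, $(k/N)\theta\in\cA_l$. Superadditivity of entropy gives
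\[
-\log R^k(S)=\int\log\frac{d\Theta}{dR^k}\,d\Theta\ge kH(\theta)=NH\Bigl(\frac kN\theta\Bigr)-k\log\frac kN .
\]
By \eqref{eq:gap} and $k!\ge(k/e)^k$, the right side of \eqref{eq:annealed} is at most
\[
N!\,(\alpha e/N)^k\,e^{-N(H^*+1/l)}.
\]
Its sum over $\kappa N-N^{2/3}\le k\le N$ is at most $V_Ne^{-N/l+o(N)}$.

Define the event
\[
\cE_N=\{|\hat\gamma|>\kappa+1/l\}\cup\{\hat\gamma\in\cA_l,\ |\hat\gamma|\ge\kappa-N^{-1/3}\}.
\]
The two bounds show that
\[
\int\frac{Z_N\Pi_N(\cE_N)}{\prod_if(y_i)}\,d\nu^N\le\int Z_N\Pi_N(\cE_N)\,d\mu^N\le V_Ne^{-N/l+o(N)} .
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely
\[
Z_N\Pi_N(\cE_N)\le V_Ne^{-N/(2l)}\prod_if(y_i)\qquad\text{for all large }N.
\]
Lemma~\ref{lem:lower} now gives $\Pi_N(\cE_N)\to0$ almost surely.

The measure $O\hat\gamma$ is the empirical distribution of the data. It therefore satisfies the middle condition defining $\cA_l$ for all large $N$, almost surely. Together with Lemma~\ref{lem:blocks}, this gives
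\[
\Pi_N\bigl(L\hat\gamma(\varphi)\ge G_\infty(\varphi)+\eta/2\bigr)\le\Pi_N(\cE_N)
\]
for all large $N$. The same argument applies to $-\varphi$.

Given $\hat\gamma$, the variable $G(\varphi)$ has mean $L\hat\gamma(\varphi)+O(1/N)$ and variance at most $\|\varphi\|_\infty^2/N$, by Lemma~\ref{lem:posterior}. Chebyshev's inequality proves the first claim. The second follows by applying it to a countable convergence-determining family of bounded continuous functions.
\end{proof}

\section{Proofs for sections \ref{sec:review} and \ref{sec:consistency}}

We first simplify the packing problem for finite designs. Suppose that for each tuple $x=(x_1,\dots,x_s)$ of experiments, the law $(Q_{x_1},\dots,Q_{x_s})P_p$ is either absolutely continuous or singular with respect to the product of its marginals. Let $\cT$ be the set of tuples of the first kind. If the marginals are non-atomic, these tuples have no repeated entries, so $\cT$ is finite.

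Under $R$, the outputs in a cluster are functions of $\lambda$ and $x$. We may thus regard packings as measures on $\Lambda\times\cT$, with
\begin{equation}\label{eq:finiteR}
R=P_p\otimes\omega,\qquad\omega(x)=\xi_{x_1}\cdots\xi_{x_s}/s .
\end{equation}
The $\cT$-marginal $\sigma$ of any packing satisfies
\begin{equation}\label{eq:lp}
\sum_{x\ni j}\sigma(x)=\xi_j,\qquad1\le j\le J .
\end{equation}
Fix a nonnegative solution $\sigma_0$ of \eqref{eq:lp} with least total mass. It does not depend on the TGD. For any TGD with $D(\Pt\|P_p)<\infty$, the measure $\Pt\otimes\sigma_0$ is a packing with finite $H$. By \eqref{eq:lp}, it is minimal. Thus $\kappa=|\sigma_0|$ and Assumption~\ref{as:entropy} holds.

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
Consider a real analytic map on a connected open set and a bounded, compactly supported density on that set. If the derivative is nowhere surjective, the pushforward is singular, by Sard's theorem. Otherwise the pushforward has a Lebesgue density in $L^{1+\delta}$ for some $\delta>0$ \cite{RS,GHS}.

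In case (F), apply this to each map $(Q_{x_1},\dots,Q_{x_s})$. In case (C), apply it to
\[
(\lambda,x_1,\dots,x_s)\mapsto\bigl(x_i,Q(\lambda,x_i)\bigr)_{i\le s}.
\]
For $s=1$, we find that $\mu$ has a density $\rho_1$ with bounded support. Here and below, counting measure is used on a finite design. For $s>n$ the derivatives are nowhere surjective, so $r_s\equiv0$.

For $s\le n$, let $\rho_s\in L^{1+\delta}$ be the density of the non-singular part of $m_s$. Then $r_s=\rho_s/\prod_i\rho_1(y_i)$, and H\"older's inequality gives
\[
\int r_s^{1+\varepsilon}\,d\mu^s\le\Bigl(\int\rho_s^{1+(s+1)\varepsilon}\Bigr)^{1/(s+1)}\Bigl(\int\rho_1^{1-(s+1)\varepsilon}\Bigr)^{s/(s+1)} .
\]
This is finite for small $\varepsilon$, which proves Assumption~\ref{as:size}.

In case (F), Assumption~\ref{as:entropy} was verified above. In case (C), take $d$ as in Section~\ref{sec:consistency}. Then $m_d\ll\mu^d$, so $R=M_d/d$ on clusters of size $d$. The packing $d^{-1}\Pt\otimes K^d$ has the least possible mass $1/d$, and its entropy is $D(\Pt\|P_p)/d$.
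\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
On a tuple of distinct experiments, $r_s$ is a marginal of the given density. It lies in $L^{1+\varepsilon}$ by Jensen's inequality. A tuple with a repeated experiment is singular, because the marginals are non-atomic. Hence Assumption~\ref{as:size} holds with $d=J$, and the reduction \eqref{eq:finiteR} applies.

Let $\sigma_0$ be uniform on the $J!$ orderings of all experiments, with total mass $1/J$. It solves \eqref{eq:lp}, so $\kappa=1/J$ and minimal packings use only clusters of size $J$. The symmetric minimal packings are exactly the measures $G\otimes\sigma_0$ with $G\ll P_p$ and $Q_jG=\nu_j$ for all $j$. For these,
\[
L(G\otimes\sigma_0)=G,\qquad H(G\otimes\sigma_0)=D(G\|P_p)/J+\text{const}.
\]
The claim follows from Lemma~\ref{lem:min}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Lemma~\ref{lem:analytic} and Theorem~\ref{thm:balanced} show that (i) implies (ii), and (ii) clearly implies (iii). Suppose (i) fails.

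If every tuple charged by $\sigma_0$ contained all experiments, then (i) would follow from \eqref{eq:lp}. So $\sigma_0(x)>0$ for a tuple $x$ that omits some experiment $j$. By analyticity, there is an interior point $\lambda_0$ at which $(Q_i)_{i\in x}$ and all the pairs $(Q_i,Q_j)$, $i\in x$, are submersions. Let $\psi$ be the first coordinate of $Q_j-Q_j(\lambda_0)$. We first take the TGD
\[
P^0=P_p(\,\cdot\,|\psi<0),
\]
with optimal packing $\gamma^*$, and show that $L\gamma^*$ charges $\{\psi>0\}$.

Choose coordinates $((u_i)_{i\in x},v)$ near $\lambda_0$ with $u_i=Q_i$, and a small closed product box around $\lambda_0$ in these coordinates. Let $\beta$ be the restriction of $P^0$ to the box. Let $\beta'$ be the product measure on the box that has the same mass and the same $u_i$-marginals as $\beta$, and is uniform in $v$. Its density is bounded.

Since $(Q_i,\psi)$ is a submersion at $\lambda_0$, each $u_i$-marginal of $\beta$ has positive density near $u_i(\lambda_0)$. So $\beta'$ has positive density on a full neighborhood of $\lambda_0$, and $\beta'(\psi>0)>0$. The probability measure $P'=P^0-\beta+\beta'$ satisfies $Q_iP'=Q_iP^0$ for all $i\in x$.

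In $P^0\otimes\sigma_0$, replace $P^0$ by $P'$ on the component $x$. The result is still a minimal packing with finite $H$. By Lemma~\ref{lem:min}, it is absolutely continuous with respect to $\gamma^*$. Hence $L\gamma^*(\psi>0)>0$.

Now take the TGD $P^\tau=(1-\tau)P^0+\tau P_p$ for $0<\tau<1$. Its density is bounded above and away from zero. Let $\gamma^\tau$ be its optimal packing. Comparison with the minimal packing $(1-\tau)\gamma^*+\tau P_p\otimes\sigma_0$ gives $\limsup_{\tau\to0}H(\gamma^\tau)\le H(\gamma^*)$. By weak compactness and uniqueness, $\gamma^\tau\to\gamma^*$ weakly in $L^1(R)$. Therefore
\[
L\gamma^\tau(\psi>0)\to L\gamma^*(\psi>0)>0,\qquad\text{whereas}\qquad P^\tau(\psi>0)\to0 .
\]
Since $\psi$ is a function of $Q_j$, the posterior is not data consistent for small $\tau$. Thus (iii) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
(i) By the proof of Lemma~\ref{lem:analytic}, minimal packings have the form $\Gamma/d$, where $\Gamma$ is a probability measure on $\Lambda\times\cY^d$. Their entropy is $D(\Gamma\|M_d)/d$. By symmetry, $\Gamma^*=d\cdot\gamma^*$ is the unique minimizer of $D(\Gamma\|M_d)$ subject to $y_i\sim\nu$ for every $i$. Its $\lambda$-marginal is $G_\infty$.

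Suppose $\Gamma$ satisfies these constraints and has $\lambda$-marginal $G$ and $(\lambda,y_i)$-marginals $\Gamma_i$. The chain rule and superadditivity give
\[
D(\Gamma\|M_d)\ge D(G\|P_p)+\sum_{i=1}^dD(\Gamma_i\|G\otimes K)\ge D(G\|P_p)+d\,\ell(G).
\]
When $\ell(G)$ is finite, its infimum is attained, by the compactness used in Lemma~\ref{lem:min}. Taking $d$ conditionally independent copies of the optimal coupling, given $\lambda$, yields equality. This proves (i).

(ii) Suppose $KG_\infty=\nu$. Then $G_\infty\otimes K^d$ satisfies the constraints, and its relative entropy is $D(G_\infty\|P_p)\le D(\Gamma^*\|M_d)$. Hence $\Gamma^*=G_\infty\otimes K^d$ and $d\Gamma^*/dM_d=g(\lambda)$.

Take expectations under $\Gamma^*$. If $h$ is bounded and $\EE[h|y_i]=0$ for all $i$, then $(1+th)\Gamma^*$ satisfies the constraints for small $|t|$. Differentiating its relative entropy at $t=0$ gives $\EE[h\log g]=0$. By the Hahn--Banach theorem, $\log g$ lies in the $L^1(\Gamma^*)$-closure of the sums $\sum_i\theta^{(i)}(y_i)$ of bounded functions. Averaging over permutations, we find bounded $\theta_k$ with
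\[
\sum_{i=1}^d\theta_k(y_i)\to\log g(\lambda)\qquad\text{in }L^1(\Gamma^*).
\]
Condition first on $\lambda$ and then on $(\lambda,y_1)$. Since the $y_i$ are i.i.d.\ $K_\lambda$ given $\lambda$, we obtain
\[
d\,K_\lambda(\theta_k)\to\log g(\lambda),\qquad\theta_k(y_1)+(d-1)K_\lambda(\theta_k)\to\log g(\lambda).
\]
So $d\,\theta_k(y_1)\to\log g(\lambda)$ in $L^1$. Thus $g(\lambda)=\phi(y_1)$ a.e.\ for some measurable $\phi$.

By symmetry, $\phi(y_1)=\phi(y_2)$ holds $\Gamma^*$-a.e. Let $T$ be the countable set of atoms of the law of $\phi$ under $\mu$. The event $\{\phi(y_1)=\phi(y_2)\notin T\}$ is $\mu^2$-null. It is also $\Gamma^*$-null, because $m_d\ll\mu^d$. Hence $g\in T\cup\{0\}$ holds $P_p$-a.e.

(iii) If $G_\infty=\Pt$, the posterior is data consistent. By (ii), $d\Pt/dP_p$ takes countably many values outside a null set. The gradient of a Lipschitz function vanishes a.e.\ on each level set, so this density is constant on the connected interior. Conversely, if $\Pt=P_p$, then (i) gives $G_\infty=P_p$.
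\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regression}]
The law $\nu$ determines the characteristic function of $\Pt$ at $t(1,x)$ for all real $t$ and $\xi$-a.e.\ $x$. These points form a set of positive Lebesgue measure. The characteristic function is analytic, so $\nu$ determines $\Pt$.

Here $d=n\ge2$. Suppose the posterior is data consistent. Lemma~\ref{lem:min}, applied to $d^{-1}\Pt\otimes K^d$, gives $P_p\ll\Pt\ll G_\infty$. By Theorem~\ref{thm:continuous}(ii) and Fubini's theorem, there are $x\ne x'$ such that $g$ is a.e.\ a function of $Q(\cdot,x)$ and also a.e.\ a function of $Q(\cdot,x')$.

The distributional derivatives of $\arctan g$ on the interior of $\Lambda$ thus vanish along both $(1,x)^\perp$ and $(1,x')^\perp$. These hyperplanes span $\RR^n$, so $g$ is constant. Hence $\nu=KG_\infty=KP_p$, and identification gives $\Pt=P_p$. The converse follows from Theorem~\ref{thm:continuous}(i).
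\end{proof}

\end{document}
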